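# A Midpoint Proof of Accelerated Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for accelerated gradient descent in J. W. Siegel's *Accelerated Optimization with Orthogonality Constraints*, with the same hypotheses and the same constant. The line search condition says that the new objective value lies below the tangent plane at the midpoint of the step. Read in this way, it reduces the theorem to factoring one difference of squares, with no preliminary lemma or change of variables. We also show that, among the inequalities relating the iterates and the minimizer, every one used in the proof is necessary.

**Key words.** accelerated gradient descent, Armijo condition, convergence rates, Stiefel manifold

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction

Nesterov's method [9] minimizes a smooth convex function with error $O(t^{-2})$ after $t$ steps. Siegel [11] bases his algorithms on the Stiefel manifold on a flexible form of this result. It allows a family of momentum parameters, and it replaces smoothness by a decrease condition which a line search can check. We take this result, [11, Theorem 3.2], as the main theorem of that paper, since it is the only convergence rate proved there.

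Many proofs of this rate are known. Those in [1, 11, 12] introduce a Lyapunov function and verify that it decreases. The shortest ones we know start from a lemma about a single gradient step. The lemma is then applied at two points [2, 4, 6], at one specially chosen point [5, 13], or to a rescaled objective [7, section 4.5].

Our proof needs neither the lemma nor these devices for applying it. It rests on the fact that the midpoint of the gradient step occurs both in the decrease condition and in a factored difference of squares. The vector whose squared length we follow, and the telescoping sum, go back to Nesterov and also appear in [11]. Our contribution is a shorter derivation of that sum.

Section 2 contains the theorem and its entire proof. Section 3 treats the two other results proved in [11]. Section 4 compares our argument with earlier ones and shows that its list of inequalities cannot be shortened.

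## 2. Accelerated Gradient Descent

Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable, and let $\|\cdot\|$ be the Euclidean norm. With step sizes $\gamma_t>0$ and momentum parameters $\alpha_t$, the method is

$$
y_0=x_0,\qquad x_{t+1}=y_t-\gamma_t\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\alpha_t(x_{t+1}-x_t). \tag{2.1}
$$

The steps are required to satisfy the Armijo condition

$$
f(x_{t+1})\le f(y_t)-\frac{\gamma_t}{2}\|\nabla f(y_t)\|^2. \tag{2.2}
$$

**Theorem 2.1** ([11, Theorem 3.2]). *Suppose that $f$ is convex and differentiable and attains its minimum at $x^*$. Let $q_t\ge0$ satisfy $q_0=0$ and $(q_{t+1}+1)^2\le(q_t+2)^2+1$. Run (2.1) with $\alpha_t=q_t/(q_{t+1}+2)$ and with non-increasing step sizes satisfying (2.2). Then, for every $T$,*

$$
w_T\,\big(f(x_T)-f(x^*)\big)\le 2\|x_0-x^*\|^2,\qquad\text{where } w_t=\gamma_tq_t(q_t+2). \tag{2.3}
$$

*Proof.* Subtract a constant so that $f\ge f(x^*)=0$. The hypotheses on $q_t$ and $\gamma_t$ give $w_{t+1}\le\gamma_t(q_t+2)^2$.

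Let $\ell_t(u)=f(y_t)+\nabla f(y_t)\cdot(u-y_t)$ be the tangent plane at $y_t$, and let $m_t=(y_t+x_{t+1})/2$. Convexity gives $\ell_t\le f$, and (2.2) says exactly that $\ell_t(m_t)\ge f(x_{t+1})$.

Clearing the denominator in the momentum step gives $(q_{t+1}+2)y_{t+1}-q_{t+1}x_{t+1}=(q_t+2)x_{t+1}-q_tx_t$. Hence

$$
s_t:=(q_t+2)y_t-q_tx_t-2x^*\qquad\text{satisfies}\qquad s_{t+1}=(q_t+2)x_{t+1}-q_tx_t-2x^*.
$$

Take the inner product of the difference of these two vectors with their average. Since $\ell_t$ is affine and the coefficients $q_t+2,\,-q_t,\,-2$ sum to zero,

$$
\begin{aligned}
\tfrac12\|s_t\|^2-\tfrac12\|s_{t+1}\|^2
&=\gamma_t(q_t+2)\,\nabla f(y_t)\cdot\big[(q_t+2)m_t-q_tx_t-2x^*\big]\\
&=\gamma_t(q_t+2)\big[(q_t+2)\ell_t(m_t)-q_t\ell_t(x_t)-2\ell_t(x^*)\big]\\
&\ge w_{t+1}f(x_{t+1})-w_tf(x_t).
\end{aligned} \tag{2.4}
$$

Summing over $t<T$ and using $q_0=0$, we get $w_Tf(x_T)\le\frac12\|s_0\|^2=2\|x_0-x^*\|^2$. ∎

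When $q_T>0$, division by $w_T$ gives the form stated in [11]. If $\nabla f$ is $L$-Lipschitz, we may take $\gamma_t=1/L$ and $q_t=t$. The error is then at most $2L\|x_0-x^*\|^2/(T(T+2))$.

## 3. Acceleration on the Stiefel Manifold

Two more results are proved in [11] in order to carry the method to the Stiefel manifold. Both are independent of Theorem 2.1, and we include them for completeness.

### 3.1. Restart for Non-convex Functions

Fix $0<c_R\le1/2$, which is the range needed by the proof in [11]. Step $t$ is *rejected* if

$$
f(x_{t+1})>f(x_t)-c_R\gamma_t\|\nabla f(y_t)\|^2.
$$

In that case the method restarts from $x_{t+1}=y_{t+1}=x_t$. The following proof is Siegel's, condensed.

**Theorem 3.1** ([11, Theorem 4.1]). *Suppose that $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. If every trial step satisfies (2.2), and $c/L\le\gamma_t\le\gamma_0$ for some $c>0$, then the restarted method has $\nabla f(x_t)\to0$.*

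*Proof.* By (2.2), a step with $y_t=x_t$ is accepted. So each rejected step follows an accepted one and repeats its output, and it suffices to consider accepted steps. The sequence $f(x_t)$ is non-increasing and bounded below, so its decrements tend to zero. Along accepted steps this forces $\nabla f(y_t)\to0$, and $\|\nabla f(x_{t+1})\|\le(1+L\gamma_0)\|\nabla f(y_t)\|$. ∎

### 3.2. Extrapolation and Interpolation

The Stiefel manifold $S_{n,k}$ consists of the $n\times k$ matrices with orthonormal columns. A tangent vector at $C$ has the form $V=CA+B$, with $A$ skew-symmetric and $C^\top B=0$. Its canonical norm is given by $\|V\|_g^2=\frac12\|A\|_F^2+\|B\|_F^2$. The momentum step of [11] inverts $I+X^\top Y$, so we need to control the condition number $\kappa$ of this matrix.

**Lemma 3.2.** *If $X,Y\in S_{n,k}$ are at canonical distance $d<\pi$, then*

$$
\kappa(I+X^\top Y)\le\frac{2}{1+\cos d}.
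$$

*Proof.* Fix a unit vector $z$. The nonzero singular values of a skew-symmetric matrix occur in pairs, so $\|Vz\|^2=\|Az\|^2+\|Bz\|^2\le\|V\|_g^2$. Thus the map $C\mapsto Cz$ into the unit sphere does not lengthen curves, and the angle between $Xz$ and $Yz$ is at most $d$. Therefore

$$
2\ge\|(I+X^\top Y)z\|\ge z\cdot(I+X^\top Y)z=1+Xz\cdot Yz\ge1+\cos d. \qquad ∎
$$

For $d^2<3/2$ we have $(1+\cos d)^2\ge(2-d^2/2)^2>3-2d^2$. The lemma therefore implies the bound $2(3-2d^2)^{-1/2}$ of [11, Lemma 4.2]. Jensen and Zimmermann [8] also construct neighborhoods on which this matrix is invertible.

## 4. Comparison with Existing Proofs

### 4.1. The Steps of the Argument

The one-step lemma behind the earlier short proofs is, up to rearrangement,

$$
2\gamma_t\big(f(x_{t+1})-f(u)\big)\le\|y_t-u\|^2-\|x_{t+1}-u\|^2\qquad\text{for all }u. \tag{4.1}
$$

Every proof in Table 1 uses the tangent inequality, the decrease condition, a form of the recurrence for $s_t$, and a telescoping sum. The table lists the remaining work.

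| Proof | Remaining work |
|---|---|
| Lyapunov function [1, 11, 12] | Propose the function, estimate the change in each of its two parts, expand a square, and cancel the gradient terms. |
| Two points [2, 4, 6] | Prove (4.1), apply it at $x_t$ and $x^*$, choose multipliers, and reassemble the result into new squares. |
| One point [5, 13] | Prove (4.1), apply it at $u=(q_tx_t+2x^*)/(q_t+2)$, bound $f(u)$ by Jensen's inequality, and rescale both distances. |
| Moving coordinates [7] | Prove (4.1), define a rescaled objective at each step, transfer the hypotheses to it, and relate consecutive objectives. |
| Section 2 | Factor a difference of squares and write the result in terms of $\ell_t$. |

*Table 1. Work beyond the common ingredients. The survey [7] credits its argument to an earlier paper, its reference 47.*

The closest argument to ours is the one-point proof of Tseng [13]. The two equalities in (2.4) are a scaled form of the identity underlying (4.1). The difference is that we keep $\ell_t$ in place of $f$ until the last line. An affine function respects the combination of points exactly, so the auxiliary point $u$, Jensen's inequality and the rescaling all drop out. The multiplier $\gamma_t(q_t+2)$ comes from the factorization and does not have to be chosen.

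### 4.2. The Number of Inequalities

Berg Thomsen et al. [3] measure the complexity of a convergence proof by counting the inequalities it uses and the squares it discards. Our proof discards the single square $\|s_T\|^2$. On both counts it ties with the classical proofs and does not improve on them. We now show that the number of inequalities cannot be lowered.

Fix $T\ge2$ and take the extreme parameters allowed by Theorem 2.1:

$$
\gamma_t=1,\qquad q_{t+1}(q_{t+1}+2)=(q_t+2)^2.
$$

Since $\alpha_0=0$, the points involved in the first $T$ steps are

$$
x^*,\quad x_0=y_0,\quad x_1=y_1,\quad x_t,\,y_t\ \ (2\le t<T),\quad x_T.
$$

A *record* assigns to each of these a position, a number $f(\cdot)$ and a vector $\nabla f(\cdot)$, subject to (2.1) and $\nabla f(x^*)=0$. It need not come from a function. The *available* inequalities are (2.2) for $t<T$, together with

$$
C(v,u):\qquad f(u)\ge f(v)+\nabla f(v)\cdot(u-v)
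$$

for all ordered pairs of distinct points in the list.

For these parameters $w_{t+1}=(q_t+2)^2$, so our proof does not need $f\ge0$. It uses only (2.2) and $C(y_t,x^*)$ for $0\le t<T$, and $C(y_t,x_t)$ for $2\le t<T$. We call these $3T-2$ inequalities *basic*.

**Theorem 4.1.** *For each basic inequality, there is a record in $\mathbb{R}^{T+1}$ which satisfies every other available inequality and violates (2.3).*

*Proof.* This is given in Appendix A. ∎

Consequently, any deduction of (2.3) from the available inequalities which is valid in all dimensions must use every basic one. The theorem does not address arguments which evaluate $f$ at further points.

## 5. Conclusion

Reading the Armijo condition at the midpoint of the step reduces Siegel's theorem to the three lines (2.4). The best earlier proofs were already short, so the gain is modest. It consists of removing the one-step lemma and the constructions used to apply it. The underlying inequalities are Nesterov's, and in the setting of Theorem 4.1 none of them can be dropped or replaced.

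## Appendix A. Proof of Theorem 4.1

The *slack* of an inequality $a\ge b$ is $a-b$. We first build a record in which the basic inequalities have zero slack and all others have positive slack, and then we perturb it. As in the classical lower bound for non-smooth optimization [10, section 3.2.1], each gradient reveals one new coordinate.

**The record.** Let $e_0,\dots,e_T$ be the standard basis, and let $\epsilon>0$. Put $h_0=1$ and, for $t<T$,

$$
h_{t+1}=\frac{q_t+1}{q_t+2}\,h_t,\qquad b_t=\sqrt{\frac{2h_t}{q_t+2}},\qquad \nabla f(y_t)=-b_te_t.
$$

Generate the iterates by (2.1) from $x_0=0$, so that $x_t$ and $y_t$ lie in the span of $e_0,\dots,e_{t-1}$. Set

$$
f(x_t)=f(y_t)=h_t,\qquad f(x^*)=0,\qquad x^*=\epsilon e_T+\sum_{t<T}\frac{q_t+2}{2}\,b_te_t.
$$

For $i<T$ we then have $\ell_i(u)=h_i-b_i\,e_i\cdot u$. Thus $\ell_i(x_i)=h_i$ and $\ell_i(x^*)=0$. Also $h_{i+1}=h_i-b_i^2/2$. Hence every basic inequality is an equality.

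**The other inequalities.** We begin with those of the form $C(y_i,\cdot)$. For $t<i$ we have $\ell_i(x_t)=\ell_i(y_t)=h_i<h_t$. For later points we use

$$
s_t=-2x^*+\sum_{j<t}(q_j+2)b_je_j, \tag{A.1}
$$

which is orthogonal to $e_i$ when $t>i$. Since $\ell_i(u)=-b_ie_i\cdot(u-x^*)$, the formulas for $s_{t+1}$ and $s_t$ in section 2 give

$$
\ell_i(x_{t+1})=\frac{q_t}{q_t+2}\,\ell_i(x_t)\quad(t\ge i),\qquad
\ell_i(y_t)=\frac{q_t}{q_t+2}\,\ell_i(x_t)\quad(t>i).
$$

Comparison with the recurrence for $h_t$ yields $0\le\ell_i(y_t)\le\ell_i(x_t)<h_t$ for $t>i$. So every non-basic inequality $C(y_i,\cdot)$ is strict.

The inequalities $C(x^*,\cdot)$ are strict because $h_t>0$.

At $x_T$, set $\nabla f(x_T)=-(2h_T/\epsilon)e_T$. The resulting tangent plane equals $h_T$ at the earlier iterates and $-h_T$ at $x^*$. Hence the inequalities $C(x_T,\cdot)$ are strict.

For $2\le t<T$, set

$$
\nabla f(x_t)=-(1+\eta)b_te_t+\eta^2(x_t-y_t).
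$$

Here $x_t\ne y_t$, because $e_{t-1}\cdot(y_t-x_t)=\alpha_{t-1}b_{t-1}>0$. The slack of $C(x_t,y_t)$ is $\eta^2\|x_t-y_t\|^2$, and that of $C(x_t,x^*)$ is $\eta h_t+O(\eta^2)$. At any other point $u$, the slack of $C(x_t,u)$ tends to the positive slack of $C(y_t,u)$ as $\eta\to0$. We fix $\eta>0$ small enough that all of these are positive. None of the slacks depends on $\epsilon$.

**The perturbation.** Keep the iterates, the gradients, $f(x_0)$ and $f(x^*)$ fixed. Prescribe slack $-\delta$ for the chosen basic inequality and slack zero for the other basic ones.

These prescriptions can be met one at a time. Those for (2.2) and $C(y_t,x_t)$ determine the values at the iterates in order. The one for $C(y_t,x^*)$ then determines the coordinate $e_t\cdot x^*$. All changes are $O(\delta)$, and so are the changes in the slacks, uniformly in $\epsilon$. The non-basic inequalities therefore remain true for small $\delta>0$.

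Now take $\epsilon=\delta$, so that (A.1) gives $s_T=O(\delta)$. The two equalities in (2.4) hold for any record. Summing them and inserting the prescribed slacks gives

$$
w_Tf(x_T)=2\|x_0-x^*\|^2+a\delta-\tfrac12\|s_T\|^2.
$$

Here $a>0$ is the weight of the chosen inequality, namely $(q_t+2)^2$, $q_t(q_t+2)$ or $2(q_t+2)$. The last term is $O(\delta^2)$, so (2.3) fails for small $\delta$. ∎
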